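# Limits of Gradient Transport in LMO-Based Optimization of Nonconvex Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit gradient transport (IGT) accelerates optimizers built on a linear minimization oracle (LMO), and it is exact on quadratics. Yet the guarantee of Jang and Lee (2026) for LMO-IGT stops at $O(\epsilon^{-3})$ even in that case. We show that, under weight decay, this reflects a real obstruction. On the cube (Lion) and the operator-norm ball (Muon), every randomized method with feasible queries needs $\tilde\Omega(\epsilon^{-3})$ stochastic gradients to reach Frank–Wolfe gap $\epsilon$ on a nonconvex quadratic, even with variance reduction. More generally, let queries range over a $\kappa$-fold enlargement of the feasible set, and let the Hessian be $\rho$-Lipschitz with $\rho\le c\epsilon$. The dimension-free complexity is then
$$\tilde\Theta\big(\epsilon^{-2}+\kappa^{-2}\epsilon^{-3}+\rho^2\epsilon^{-5}\big).$$
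An anchored form of transport attains it with one gradient and one LMO call per iteration. On the Euclidean ball, in contrast, quadratics need only $\tilde O(\epsilon^{-2})$ feasible queries.

## 1 Introduction

Optimizers such as Lion and Muon pass a momentum vector through an LMO. With weight decay, they become stochastic Frank–Wolfe methods on a cube or an operator-norm ball. Jang and Lee (2026) combined these updates with IGT, which evaluates gradients ahead of the iterate. Their method, LMO-IGT, has complexity $O(\epsilon^{-3.5})$ when the Hessian is Lipschitz.

Quadratics are the most favorable case for this mechanism, since transport then has no bias. The LMO-IGT guarantee improves to $O(\epsilon^{-3})$ there, while the best lower bound we know of is the elementary $\Omega(\epsilon^{-2})$. Which exponent is correct when transport is exact?

The same guarantee depends on the LMO set only through its diameter, and it lets the transported point leave the feasible set. Does the true complexity depend on the shape of the set, or on how far outside it one may query?

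Our contributions answer both questions.

**A lower bound for quadratics.** We construct a quadratic on the cube for which feasible queries cannot beat $\epsilon^{-3}/\log(1/\epsilon)$. The bound extends to the operator-norm ball and holds under averaged smoothness with two evaluations per sample.

**Optimal transport beyond the feasible set.** Enlarging the query region by a factor $\kappa$ reduces the leading term by a factor of order $\kappa^2$, until the variation of the Hessian takes over. We give a method achieving this and a matching lower bound.

**A separation between geometries.** On the Euclidean ball, the exponent for quadratics is $2$ even with feasible queries.

Table 1 collects the results.

**Table 1.** Dimension-free complexity with the remaining parameters fixed. Tildes hide logarithms.

| Objective and queries | LMO set | From Jang and Lee | This work |
|---|---|---|---|
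| Quadratic, feasible | $\ell_\infty$ or operator ball | $O(\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-3})$ |
| Quadratic, enlarged by $\kappa$ | $\ell_\infty$ or operator ball | $O(\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-2}+\kappa^{-2}\epsilon^{-3})$ |
| $\rho\le c\epsilon$, unrestricted | $\ell_\infty$ or operator ball | $O(\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-2}+\rho^2\epsilon^{-5})$ |
| Quadratic, feasible | $\ell_2$ ball | $O(\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-2})$ |

## 2 Problem Setting and Preliminaries

We minimize $F(w)=\mathbb E f(w;\xi)$ over a compact convex set $\mathcal P$ of diameter $D$. We are given $w_0\in\mathcal P$ with $F(w_0)-\min_{\mathcal P}F\le\Delta$. Norms of points are Euclidean (Frobenius for matrices), and $c,C$ denote positive absolute constants. We use the following assumptions, for all $x,y$ in the ambient space.

**Assumption 1 (Smoothness).** $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$.

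**Assumption 2 (Bounded variance).** $\mathbb E\nabla f(x;\xi)=\nabla F(x)$ and $\mathbb E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 3 (Averaged smoothness).** $\mathbb E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$.

**Assumption 4 (Second-order smoothness).** $\|\nabla^2F(x)-\nabla^2F(y)\|_{\rm op}\le\rho\|x-y\|$.

Quadratic objectives are the case $\rho=0$. Earlier work is discussed in Appendix A.

### 2.1 LMO Updates and Stationarity

An LMO set $\mathcal C$ of diameter $R$ and weight decay $\lambda>0$ give $\mathcal P=\mathcal C/\lambda$ and $D=R/\lambda$. Write $\operatorname{LMO}_{\mathcal P}(g)\in\arg\min_{s\in\mathcal P}\langle g,s\rangle$. The Frank–Wolfe gap is
$$G(w)=\max_{s\in\mathcal P}\langle\nabla F(w),w-s\rangle .$$
The regularized support function (RSF) of Jang and Lee equals $\lambda G$. Our bounds apply to it after replacing $\epsilon$ by $\epsilon/\lambda$.

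### 2.2 Methods and Their Reach

In each round, a method chooses at most two points and receives $f(\cdot;\xi)$ and $\nabla f(\cdot;\xi)$ at those points, for one fresh sample $\xi$. It may be randomized, knows $\mathcal P$, and has unlimited computation. It *succeeds* if its output $\hat w\in\mathcal P$ satisfies $G(\hat w)\le\epsilon$ with probability at least $2/3$.

A method has *reach* $\kappa\in[1,\infty]$ if its queries lie in $w_0+\kappa(\mathcal P-w_0)$. Reach $1$ means feasible queries, and reach $\infty$ means no restriction. The unified algorithm of Jang and Lee, including its variance-reduced version LMO-VR, has reach $1$ whenever both step sizes are at most $1/\lambda$.

Our bounds are governed by the *effective reach*
$$\bar\kappa=\min\Big\{\kappa,\ \frac{\epsilon}{15\rho D^3}\Big\}.$$

## 3 Main Results

We first present the method, then the lower bound, and finally the Euclidean case.

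### 3.1 Anchored Transport

**Algorithm 1.** The inputs are a step size $\gamma\in(0,1]$, a reach $h\ge1$ and a batch size $N$. Let $g_0$ average $N$ stochastic gradients at $w_0$. For $t=0,\dots,T-1$:

1. $s_t\gets\operatorname{LMO}_{\mathcal P}(g_t)$
2. $w_{t+1}\gets(1-\gamma)w_t+\gamma s_t$
3. $x_{t+1}\gets w_0+h(s_t-w_0)$
4. $g_{t+1}\gets(1-\gamma)g_t+\gamma\big[g_0+h^{-1}\big(\nabla f(x_{t+1};\xi_{t+1})-g_0\big)\big]$

For $h=N=1$, this is LMO-IGT with both momentum parameters equal to $1-\gamma$. For larger $h$, it extrapolates from a fixed anchor, which divides the fresh noise by $h$.

**Theorem 3.1 (Anchored transport).** Under Assumptions 1, 2 and 4,
$$\frac1T\sum_{t<T}\mathbb E G(w_t)\le\frac{\Delta}{\gamma T}+\frac{LD^2\gamma}{2}+\frac{\sigma D}{\sqrt N}+\frac{\sigma D\sqrt\gamma}{h}+\rho hD^3. \tag{1}$$
If $1\le\bar\kappa<\infty$ and $\epsilon\le\min\{\Delta,LD^2\}$, suitable parameters make a uniformly chosen iterate succeed with reach $\kappa$, using
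$$O\Big(\frac{(\sigma^2+\Delta L)D^2}{\epsilon^2}+\frac{\Delta\sigma^2D^2}{\bar\kappa^2\epsilon^3}\Big)$$
stochastic gradients.

For comparison, take momentum $1-\gamma/h$ in Theorem 3.5 of Jang and Lee, which gives a similar transport distance. The terms corresponding to the last two of (1) are then $\sigma D\sqrt{\gamma/h}$ and $\rho h^2D^3$. Anchoring improves both. The proof of Theorem 3.1 is in Appendix B.

### 3.2 Lower Bound for the Lion and Muon Geometries

**Theorem 3.2 (Lower bound).** Let $1\le\bar\kappa<\infty$ and $\epsilon\le c\min\{\Delta,LD^2,\sigma D\}$, and set
$$\Delta'=\min\Big\{\Delta,\ \frac{LD^2}{\log(LD^2/\epsilon)}\Big\}.$$
There are a cube $\mathcal P$ of diameter $D$ and a point $w_0\in\mathcal P$ such that every method of reach $\kappa$ that succeeds under Assumptions 1, 2 and 4 needs
$$T\ge c\Big(\frac{\sigma^2D^2}{\epsilon^2}+\frac{\Delta'\sigma^2D^2}{\bar\kappa^2\epsilon^3}\Big) \tag{2}$$
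rounds. If $\bar\kappa=\kappa$, the hard objectives are quadratic. Either one of the following can also be arranged:

- **(a)** The instances satisfy Assumption 3, provided $\sigma\le\bar\kappa LD$.
- **(b)** The dimension is polynomial in $\Delta/\epsilon$, $\sigma D/\epsilon$ and $\bar\kappa$.

The same statements hold for an operator-norm ball.

The hard quadratic has about $\Delta'/\epsilon$ stages, each with a hidden pattern that lowers the objective by order $\epsilon$. A stage occupies few coordinates, so coupling consecutive stages directly would create a large, easily detected gradient. We couple them through a shared register occupying half of all coordinates, where the signal is only $O(\epsilon/D)$. This register holds only a bounded number of patterns at full strength. A sparse quadratic penalty therefore forces all near-stationary points to use it at a single place along the chain. That penalty is the source of the logarithm. The proof is in Appendices C and D.

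**Corollary 3.3 (Minimax complexity).** Fix $\Delta,L,\sigma,D>0$ and let $\rho\le\epsilon/(15D^3)$. On cubes and on operator-norm balls, with or without Assumption 3, the dimension-free complexity is
$$\epsilon^{-2}+\kappa^{-2}\epsilon^{-3}+\rho^2\epsilon^{-5}$$
up to constants and one factor $\log(1/\epsilon)$.

*Proof.* Combine the two theorems, replacing $\sigma$ by $\min\{\sigma,LD\}$ in Theorem 3.2(a). If $\bar\kappa=\infty$, use reach $\epsilon^{-1/2}$ for the upper bound and Appendix D.4 for the lower bound. ∎

With $\rho=0$, step size $T^{-2/3}/\lambda$ and momentum $1-T^{-2/3}$, LMO-IGT makes feasible queries, and the bound of Jang and Lee is $O(T^{-1/3})$. Lion-IGT and Muon-IGT are therefore optimal on quadratics, up to a logarithm, among feasible-query methods. Attaining $\epsilon^{-2}$ requires reach $\tilde\Omega(\epsilon^{-1/2})$. For RSF accuracy $\epsilon$ on quadratics, the cubic term of Theorem 3.1 reads $\lambda\Delta\sigma^2R^2/(\kappa^2\epsilon^3)$, so it is proportional to the weight decay.

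### 3.3 The Euclidean Geometry

**Theorem 3.4 (Euclidean ball).** Let $\mathcal P$ be a Euclidean ball and $F$ a quadratic, and suppose Assumptions 1 and 2 hold. Put $V=\max\{\Delta,LD^2,\sigma D\}$. For $\epsilon\le V/2$, an LMO-based method of reach $1$ succeeds with $O\big((V/\epsilon)^2\log^2(V/\epsilon)\big)$ stochastic gradients.

The proof is in Appendix E. Appendix D.4 shows that the exponent $2$ is optimal.

## 4 Conclusion

Exact transport does not by itself give the statistical rate $\epsilon^{-2}$. In the Lion and Muon geometries, nonconvex quadratics already force the exponent $3$ for feasible queries. Distant queries remove this obstruction at a cost that we determined up to a logarithm, and anchored transport achieves that cost. The Euclidean ball has no such obstruction. Limitations are stated in Appendix F.

## A Related Works

**Transported gradients.** Arnold et al. (2019) introduced IGT, and Cutkosky and Mehta (2020) obtained the exponent $3.5$ for normalized SGD. Jang and Lee (2026) extended this to general LMO sets, and Zhang and Lin (2026) analyze a transported Muon. The value of distant queries on quadratics is known in derivative-free convex optimization (Shamir, 2013).

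**Stochastic lower bounds.** Building on the chains of Carmon et al. (2020), Arjevani et al. (2020, 2023) proved unconstrained lower bounds with exponents $4$, $3.5$ and $3$. We use their idea of exposing the next stage with small probability. Buzaglo and Kornowski (2026) proved an $\Omega(\epsilon^{-4})$ bound on the Frank–Wolfe gap for zero-respecting methods on smooth objectives. These results rely on nonquadratic objectives.

**Constrained quadratics.** Hamaguchi et al. (2026) show that deterministic methods need $\Omega(\epsilon^{-2})$ exact gradients to make the KKT residual of a quadratic small on a suitable polytope. Fearnley et al. (2024) prove CLS-completeness of KKT points on a box. Neither result concerns sample complexity.

**Borrowed tools.** Our penalty graph is the standard two-hop spanner of a line (see Bhattacharyya et al., 2012). Hiding a planted direction behind a Gaussian matrix follows Simchowitz et al. (2018), and we analyze it through Le Cam's notion of contiguity. Appendix E uses the curvature of the ball as in Garber and Hazan (2015), and the median selection of Nemirovski and Yudin (1983).

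**Position of this work.** To our knowledge, Theorem 3.2 is the first lower bound beyond $\epsilon^{-2}$ for the stochastic Frank–Wolfe gap on quadratics. It holds on the standard LMO sets and for infeasible queries.

## B Theoretical Analysis of Anchored Transport

*Proof of Theorem 3.1.* Smoothness and the optimality of $s_t$ give the usual descent inequality (Jang and Lee, Lemma B.2):
$$F(w_{t+1})\le F(w_t)-\gamma G(w_t)+\gamma D\|g_t-\nabla F(w_t)\|+\tfrac12LD^2\gamma^2 .$$
Let $\Lambda(w)=\nabla F(w_0)+\nabla^2F(w_0)(w-w_0)$, so that $\|\nabla F(w)-\Lambda(w)\|\le\rho\|w-w_0\|^2/2$. Since $\Lambda$ is affine, the error $e_t=g_t-\Lambda(w_t)$ satisfies
$$e_{t+1}=(1-\gamma)e_t+\gamma(1-h^{-1})e_0+\frac\gamma h\big(\nabla f(x_{t+1};\xi_{t+1})-\Lambda(x_{t+1})\big).$$
Unrolling splits $e_t$ into three parts:

- a multiple of $e_0$ with coefficient in $[0,1]$;
- a martingale sum with second moment at most $(\gamma\sigma/h)^2\sum_{i\ge0}(1-\gamma)^{2i}\le\gamma\sigma^2/h^2$;
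- a bias of norm at most $\rho hD^2/2$.

Adding the linearization error at $w_t$ gives
$$\mathbb E\|g_t-\nabla F(w_t)\|\le\sigma/\sqrt N+\sigma\sqrt\gamma/h+\rho hD^2.$$
Summing the descent inequality proves (1). Now choose
$$h=\bar\kappa,\quad \gamma=\min\Big\{\frac{2\epsilon}{15LD^2},\Big(\frac{\bar\kappa\epsilon}{15\sigma D}\Big)^2\Big\},\quad N=1+\Big\lfloor\Big(\frac{15\sigma D}{\epsilon}\Big)^2\Big\rfloor,\quad T=\Big\lceil\frac{15\Delta}{\gamma\epsilon}\Big\rceil .$$
Each term of (1) is at most $\epsilon/15$, and Markov's inequality finishes the proof. ∎

## C The Hard Quadratic

The quantities $\Delta,LD^2,\sigma D,\rho D^3,\kappa$ and $G$ are invariant under rescaling of space. We therefore take $\mathcal P=[-1,1]^d$ with inner product $d^{-1}\sum_i x_iy_i$, so that $D=2$. Fix the number of stages $n\ge1$, and set $\delta=10^{-7}$ and $B=2^{34}$.

### C.1 Construction

**The graph.** Let $\operatorname{low}(i)$ be the largest power of two dividing $i$. Let $\mathcal E$ consist of the pairs $i<j$ in $[n]$ with $j-i\le\max\{\operatorname{low}(i),\operatorname{low}(j)\}$. It contains all consecutive pairs, and $|\mathcal E|\le2n(1+\log_2n)$. Moreover,
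$$j\ge i+2\ \Longrightarrow\ (i,m),(m,j)\in\mathcal E\ \text{ for some }m. \tag{A1}$$
Indeed, choose $m$ strictly between $i$ and $j$ with $\operatorname{low}(m)$ maximal. The numbers $m\pm\operatorname{low}(m)$ are divisible by $2\operatorname{low}(m)$, so neither is strictly between $i$ and $j$.

Put $d_k=1+\deg(k)$ and $K=3n+\sum_kd_k\le Cn\log(2n)$.

**The hidden patterns.** Let $\Omega=\mathbb F_B^q$ for a large integer $q$. Choose one nonzero vector $j$ from each line through the origin. For uniform $\omega\in\Omega$, the values $j\cdot\omega$ are uniform and pairwise independent.

Set $\Omega_j=\{\omega:j\cdot\omega=0\}$. Let $u_j(\omega)\in\{\pm1\}$ be a fixed balanced function of $j\cdot\omega$. The functions $u_j$ are mutually orthogonal, and so are the functions $\mathbf 1_{\Omega_j}-1/B$. Form $n$ disjoint pools of $M=\lfloor B^{q-1}/n\rfloor$ vectors $j$. Stage $k$ has a secret $J_k$ from the $k$th pool.

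**The variables.** The coordinates of $w$ form $2K$ copies of $\Omega$, so $d=2KB^q$. They are used as follows.

- For each $k\in[n]$, the *control* $c_k$ is the mean of $(1+w)/2$ over $d_k$ copies.
- For each $k\in[n]$ and $\ell\in\{1,2,3\}$, one copy forms a *switch*. Here $y_{k,\ell}$ is the mean of $(1+w)/2$ over $\Omega_{J_k}$, and $\tau_{k,\ell}$ is $B-1$ times its mean over the complement. Set
$$s_{k,\ell}=y_{k,\ell}+\tau_{k,\ell},\qquad r_{k,\ell}=y_{k,\ell}-\tau_{k,\ell}/(B-1).$$
- The last $K$ copies form the *register*. Here $z_k$ is $10$ times the mean of $u_{J_k}w$ over the register.

On $\mathcal P$, the variables $c_k\in[0,1]$, $y_{k,\ell}\in[0,1]$, $\tau_{k,\ell}\in[0,B-1]$ and the vector $z$ can be varied independently. We have $|r_{k,\ell}|\le1$, and $\|z\|_2\le10$ by Bessel's inequality. Every $z$ with $\|z\|_1\le10$ is attained, by putting $\sum_kz_ku_{J_k}/10$ on the register.

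The variable $s_{k,\ell}$ is $B$ times a mean over a whole copy, so it does not depend on $J_k$. We call $r_{k,1},r_{k,2},r_{k,3},z_k$ the *functionals of stage $k$*. Each is linear in $w$ with squared norm at most $CK$, and different values of $J_k$ give orthogonal functionals. Hence, for each such functional $v$, uniform $J_k$ and fixed $x$,
$$\mathbb E\,v(x)^2\le CK\|x\|^2/M. \tag{A2}$$

**The objective.** Use the conventions $c_k=1$ for $k\le0$ and $c_k=0$ for $k>n$. Define the prices
$$\pi_{k,1}=\delta+20(1-c_{k-3})+20c_{k+3},\qquad\pi_{k,2}=\delta,\qquad\pi_{k,3}=\delta+100(1-c_k).$$
The hard quadratic is $\Phi=\Phi_0+U-S$, where
$$\Phi_0=1000\sum_{(i,j)\in\mathcal E}(1-c_i)c_j+\sum_kc_k+\sum_{k,\ell}\pi_{k,\ell}s_{k,\ell},$$
$$U=\sum_k\Big(\tfrac32z_k^2-z_kr_{k,1}-r_{k,1}r_{k,2}-500\,r_{k,2}r_{k,3}\Big),\qquad S=z_1+\sum_{k=2}^nz_{k-1}z_k .$$
The part $\Phi_0$ does not depend on the secrets, and only $S$ links the secrets of different stages. Let $w_0$ equal $0$ on the register and $-1$ elsewhere.

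Let $\Gamma$ be the $n\times n$ tridiagonal matrix with diagonal entries $3$ and adjacent entries $-1$. Then $\Gamma\succeq I$. Its Neumann series shows that $\Gamma^{-1}$ has column sums at most $1$ and entries $(\Gamma^{-1})_{ij}\ge3^{-1-|i-j|}$.

### C.2 Useful Lemmas

**Lemma C.1 (Size).** We have $\Phi(w_0)-\min_{\mathcal P}\Phi\le512n$. The Hessians of $\Phi_0$ and $U$ have norm at most $CK$. Also $\|\nabla^2S\|_{\rm op}\le C$ and $\|\nabla S(0)\|\le C$.

*Proof.* We have $\Phi(w_0)=0$. On $\mathcal P$, $\Phi_0\ge0$ and
$$U-S\ge\tfrac12z^\top\Gamma z-z_1-511n\ge-512n.$$
Consider a displacement $x$ that changes the variables by $\dot c,\dot s,\dot r,\dot z$. The quadratic part of $\Phi_0$ is at most $C(\sum d_k\dot c_k^2+\sum\dot s_{k,\ell}^2)$ in absolute value. By Cauchy–Schwarz on each block, this quantity and $\sum\dot r_{k,\ell}^2$ are at most $CK\|x\|^2$. Finally, $\|\dot z\|_2^2\le200\|x\|^2$. ∎

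**Lemma C.2 (No early stationary point).** There is an absolute constant $\nu>0$ such that every $w\in\mathcal P$ with $r_{n,1}\le1/2$ has Frank–Wolfe gap greater than $\nu$ for $\Phi$.

*Proof.* Suppose the gap is at most $\nu$. Then every feasible displacement decreases $\Phi$ to first order by at most $\nu$. We derive a contradiction for small $\nu$. All constants in $O(\cdot)$ are absolute.

*Step 1: the variables $\tau$ are small.* Put
$$\psi_{k,1}=z_k+r_{k,2},\qquad\psi_{k,2}=r_{k,1}+500r_{k,3},\qquad\psi_{k,3}=500r_{k,2}.$$
For each switch,
$$\partial_y\Phi=\pi-\psi,\qquad\partial_\tau\Phi=\pi+\frac{\psi}{B-1}\ge\delta-\frac{501}{B-1}\ge\frac\delta2 .$$
Moving every $\tau$ to zero gives $\sum\tau_{k,\ell}\le2\nu/\delta$. Thus $r$, $s$ and $y$ differ by $O(\nu)$ in $\ell_1$, and $0\le s_{k,\ell}\le2$.

*Step 2: the controls drop from one to zero only once.* We have $\partial_{c_i}\Phi=1000(a_i-b_i)+\phi_i$, where
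$$a_i=\sum_{(m,i)\in\mathcal E}(1-c_m),\qquad b_i=\sum_{(i,m)\in\mathcal E}c_m,$$
$$\phi_i=1-100s_{i,3}-20s_{i+3,1}+20s_{i-3,1}.$$
Switches with indices outside $[n]$ count as zero. Note that $|\phi_i|\le240$.

Let $k\in\{1,\dots,n+1\}$ be the least index with $\sum_{i=1}^k(1-c_i)\ge\delta^2$. Let $k'\in\{0,\dots,n\}$ be the greatest index with $\sum_{j=k'}^nc_j\ge\delta^2$. Since $c_{k-1}>1-\delta^2$, we have $k'\ge k-1$.

If $k\le n$, we can raise $c_1,\dots,c_k$ by a total of $\delta^2$. Some $i\le k$ therefore has $\partial_{c_i}\Phi\ge-\nu/\delta^2$. Since $a_i<\delta^2$,
$$0\le1000\,b_i\le\phi_i+\tfrac14. \tag{A3}$$
If $k'\ge1$, lowering $c_{k'},\dots,c_n$ gives in the same way some $j\ge k'$ with
$$0\le1000\,a_j\le-\phi_j+\tfrac14. \tag{A4}$$
In particular $b_i<1/2$ and $a_j<1/2$. The first inequality forces $i\ge k-1$, because $b_i\ge c_{i+1}$. If both indices exist, then $j\le i+1$, since otherwise (A1) gives $b_i+a_j\ge c_m+(1-c_m)=1$.

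It follows that $k'\le k+1$, which is also trivially true if $k=n+1$ or $k'=0$. Each of $i,j$, when it exists, lies in
$$I=\{k-1,k,k+1\}\cap[n].$$
Moreover, $c_m>1-\delta^2$ for $m\le k-1$, and $c_m<\delta^2$ for $m\ge k+2$. Consequently
$$\pi_{m,1}\le2\delta\ \text{ for }m\in I,\qquad\pi_{m,1}\ge19\ \text{ for }m\notin[k-3,k+4].$$

*Step 3: the register is near its unconstrained optimum.* Since $\psi_{m,1}\le11$, the values $y_{m,1}$ with $m\notin[k-3,k+4]$ sum to at most $\nu$. Hence $\sum_my_{m,1}\le9$.

We have $\nabla_z\Phi=\Gamma z-\mathbf e_1-r_{\cdot,1}$. The vector $z^*=\Gamma^{-1}(\mathbf e_1+y_{\cdot,1})$ is nonnegative with $\|z^*\|_1\le10$, so it is attainable. Moving to it gives
$$\nu\ge\big(\Gamma(z-z^*)+y_{\cdot,1}-r_{\cdot,1}\big)^\top(z-z^*)\ge\|z-z^*\|_2^2-O(\nu).$$
Thus $\|z-z^*\|_2=O(\sqrt\nu)$.

*Step 4: the controls can move.* Suppose first that $k=1$ or that some $y_{m',1}>10^{-3}$. Such an $m'$ lies in $[k-3,k+4]$, within distance $5$ of every element of $I$. In either case, each $m\in I$ has
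$$z_m\ge3^{-6}10^{-3}-O(\sqrt\nu)\ge10\delta .$$
Then $\partial_{y_{m,1}}\Phi\le-\delta$, so $y_{m,1}=1-O(\nu)$. This gives $\partial_{y_{m,2}}\Phi\le\delta-1+O(\nu)$, so $y_{m,2}=1-O(\nu)$. In turn $\partial_{y_{m,3}}\Phi\le101-500+O(\nu)$, so $y_{m,3}=1-O(\nu)$.

Because $r_{n,1}\le1/2$, we must have $n\notin I$, and hence $k\le n$. The index $i\in I$ of (A3) now satisfies $\phi_i\le1-100+40+O(\nu)<-1$, a contradiction.

Otherwise, $k\ge2$ and every $y_{m,1}\le10^{-3}$. Then $k'\ge1$, so (A4) holds for some $j\in I$. Raising $y_{j,1}$ by $1/2$ shows that $\psi_{j,1}\le2\delta+2\nu$. Since $z_j\ge-O(\sqrt\nu)$, we obtain $y_{j,2}\le1/2$. Raising $y_{j,2}$ by $1/2$ shows that $\psi_{j,2}\le\delta+2\nu$, whence $s_{j,3}\le10^{-3}$. Therefore $\phi_j\ge1-0.1-0.02-O(\nu)>1/4$, contradicting (A4). ∎

## D Theoretical Analysis of the Lower Bound

### D.1 Scaling

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Write $\chi_a(w)=\chi(\|w\|^2/a^2)$. Suppose a quadratic $P$ has $P(0)=0$, $\|\nabla P(0)\|\le ab$ and $\|\nabla^2P\|_{\rm op}\le b$. By the product rule, the first three derivatives of $\chi_aP$ are bounded everywhere by
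$$Cab,\qquad Cb,\qquad Cb/a. \tag{A5}$$

Set $\theta=\epsilon/\nu$ and $H=C_0\bar\kappa$, with $C_0\ge4$ a large absolute constant. Define
$$F=\theta\big(\Phi_0+\chi_{KH}U-\chi_HS\big).$$
This equals $\theta\Phi$ on the ball of radius $H$, which contains $\mathcal P$ in its interior. By Lemma C.1 and (A5), both $F$ and $\theta\Phi$ have initial suboptimality at most $512n\theta$ and Hessian norm at most $C\theta K$. We can thus choose $n\ge c\Delta'/\epsilon$ so that these bounds are at most $\Delta$ and $L/2$.

The third derivative of $F$ is bounded by $C\theta/H$. If $\bar\kappa<\kappa$, this is at most $\rho$ for large $C_0$.

If $\bar\kappa=\kappa$, add the deterministic function $\theta\Phi-F$ to every sample defined below. The mean becomes the quadratic $\theta\Phi$ and the noise is unchanged. A method of reach $\kappa$ sees no difference, since its queries have norm at most $3\kappa<H$. It therefore suffices to treat unrestricted methods on $F$.

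For a large absolute constant $C_1$, let
$$p=\min\{1,\ C_1\theta^2H^2/\sigma^2\},\qquad T=\lfloor n/(2p)\rfloor .$$
We show that $T$ rounds do not suffice, which gives the second term of (2).

Draw the secrets independently and uniformly. The sample of round $t$ will contain an independent $\zeta_t\sim\operatorname{Bernoulli}(p)$. Put $k_t=\min\{n,\zeta_1+\dots+\zeta_t\}$. Markov's inequality gives $\Pr(k_T=n)\le1/2$. By Lemma C.2, it is enough to prove
$$\Pr\big(k_T<n\ \text{ and }\ r_{n,1}(\hat w)>1/2\big)<1/6. \tag{A6}$$
The method then fails for some fixed choice of the secrets.

### D.2 Proof of Theorem 3.2(a)

**The samples.** Let $W,W'$ be independent symmetric Gaussian matrices with density proportional to $\exp(-d\|W\|_F^2/4)$. We use the standard bound $\mathbb E\|W\|_{\rm op}^2\le C$. For $\alpha>0$, define
$$f(w;\xi)=\theta\Big(\Phi_0+\chi_{KH}U-\frac\zeta p\chi_HS\Big)+\alpha\big(\chi_{KH}\langle w,Ww\rangle+\chi_H\langle w,W'w\rangle\big).$$
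This sample and its gradient are unbiased. By (A5), at every point,
$$\mathbb E\|\nabla f-\nabla F\|^2\le C\theta^2H^2(p^{-1}-1)+C\alpha^2K^2H^2,$$
$$\mathbb E\|\nabla^2f-\nabla^2F\|_{\rm op}^2\le C\theta^2(p^{-1}-1)+C\alpha^2 .$$
Take $C_1$ large and then $\alpha$ small, independently of $q$. The first bound is at most $\sigma^2$. If $\sigma\le\bar\kappa LD$, the second is at most $L^2/4$. Integrating the sample Hessian along segments then gives Assumption 3.

**A reference experiment.** Let $q\to\infty$ with all other parameters fixed, allowing a different method for each $q$. The ratio $d/M$ stays bounded.

Let $A$ be the symmetric operator of the quadratic form $\theta U$. Let $A'_t$ be that of the quadratic part of $-\theta\zeta_tS/p$. Let $\Pi_t$ project onto the span of the queries in round $t$. The answers in that round are a function, not depending on the secrets, of the queries and the record
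$$O_t=\big((A+\alpha W_t)\Pi_t,\ (A'_t+\alpha W'_t)\Pi_t,\ \zeta_tz_1\big).$$
Here $z_1$ denotes the linear functional.

In the reference experiment, we form $O_t$ after deleting from $A$ and $A'_t$ all monomials involving a stage above $k_t$. Call the deleted operators $Z_t,Z'_t$. Two facts follow from the construction.

1. Given all other randomness, the first $t$ reference records depend on the secrets only through $J_1,\dots,J_{k_t}$.
2. Both factors of every deleted monomial belong to stages above $k_{t-1}$. For $Z'_t$, this is because it vanishes unless $k_t=k_{t-1}+1$.

Put $N_t=d(\|Z_t\Pi_t\|_F^2+\|Z'_t\Pi_t\|_F^2)$. Apply (A2) to an orthonormal basis of the range of $\Pi_t$. By the two facts, $N_t$ has bounded expectation in the reference experiment as $q\to\infty$. By the first fact and (A2), the event in (A6) has reference probability at most $CK/M$, which tends to zero.

**Comparison.** Let $\mathbb P_t$ and $\mathbb Q_t$ be the real and reference laws of the history consisting of the secrets, $\zeta_1,\dots,\zeta_T$, the method's random seed, and $O_1,\dots,O_t$. We claim that, for every sequence of events $E_q$,
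$$\mathbb Q_t(E_q)\to0\quad\Longrightarrow\quad\mathbb P_t(E_q)\to0 .$$
The laws agree for $t=0$. For the inductive step, condition on the history $\mathcal H$ through round $t-1$.

For symmetric $Z$, the symmetric operator $\tilde Z=Z-(I-\Pi_t)Z(I-\Pi_t)$ satisfies $\tilde Z\Pi_t=Z\Pi_t$ and $\|\tilde Z\|_F^2\le2\|Z\Pi_t\|_F^2$. The real record thus arises from the reference record by shifting $W_t,W'_t$ by $\tilde Z_t/\alpha,\tilde Z'_t/\alpha$. The likelihood ratio of this Gaussian shift has second moment at most $e^{N_t/\alpha^2}$. By Cauchy–Schwarz,
$$\mathbb P_t(E_q\mid\mathcal H)\le e^{N_t/(2\alpha^2)}\,\mathbb Q_t(E_q\mid\mathcal H)^{1/2}.$$
Under $\mathbb Q_{t-1}$, the first factor is bounded in probability and the second tends to zero in probability. Their product therefore tends to zero in $\mathbb Q_{t-1}$-probability, and by induction also in $\mathbb P_{t-1}$-probability. The left side is at most one, so its expectation tends to zero. This proves the claim.

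The probability in (A6) consequently tends to zero. Since the sequence of methods was arbitrary, (A6) holds for all methods once $q$ is large enough. ∎

### D.3 Proof of Theorem 3.2(b)

For $\alpha\in(0,1)$, replace every quadratic monomial $vv'$ of $U$ and $S$, including squares, by
$$vv'\big(1-\chi((v^2+v'^2)/\alpha^2)\big).$$
Call the results $\tilde U,\tilde S$. They differ from $U,S$ by at most $Cn\alpha^2$ in value and $Cn\sqrt K\alpha$ in gradient, everywhere.

Let $p'=1/(20(T+1))$, and let $\zeta'\sim\operatorname{Bernoulli}(p')$ be independent of $\zeta$. Use the unbiased sample
$$f=\theta\Big[\Phi_0+\chi_{KH}\tilde U-\frac\zeta p\chi_H\tilde S+\frac{\zeta'}{p'}\big(\chi_{KH}(U-\tilde U)-\chi_H(S-\tilde S)\big)\Big].$$
Its gradient variance is at most
$$C\theta^2(p^{-1}-1)(H+n\sqrt K\alpha)^2+C\theta^2n^2K\alpha^2/p'.$$
This is at most $\sigma^2$ for some $\alpha$ that is inverse polynomial in the stated parameters.

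Run a reference experiment with the same randomness, in which round $t$ omits the $\zeta'$ term and all monomials involving a stage above $k_t$. As in D.2, its first $t$ answers depend on the secrets only through $J_1,\dots,J_{k_t}$.

The omitted monomials contribute nothing near a query of norm greater than $2KH$. They also vanish near a query at which every functional of every stage above $k_{t-1}$ has absolute value at most $\alpha/2$. The two runs thus coincide as long as $\zeta'_t=0$ and every reference query is of one of these two types.

Apply (A2) and Markov's inequality to the reference queries and output. The probability in (A6) is at most
$$\frac1{20}+\frac{C(T+1)nK^3H^2}{M\alpha^2}.$$
A polynomial $M$ makes this less than $1/6$, and $d=O(KnM)$. ∎

### D.4 The First Term and the Operator-Norm Ball

For the first term of (2), take $f(w;\xi)=(\pm2\epsilon+\sigma\xi)\langle\mathbf 1,w\rangle$ with $\xi$ standard normal. All four assumptions hold, and $G(w)=2\epsilon(1\pm\langle\mathbf 1,w\rangle)$. A successful method identifies the sign with probability $2/3$. The two transcripts have Kullback–Leibler divergence at most $8T\epsilon^2/\sigma^2$, so Pinsker's inequality gives $T\ge\sigma^2/(36\epsilon^2)$. This argument applies in every dimension, for every reach, and also on the unit Euclidean ball.

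For the operator-norm ball of $d\times d$ matrices, compose every sample with the map taking a matrix to its diagonal, and start from $\operatorname{diag}(w_0)$. This map is an orthogonal projection sending the ball onto the cube, and the two sets have the same diameter. The assumptions and the gap are preserved. A method on the ball induces a method of the same reach on the cube. This completes the proof of Theorem 3.2. ∎

## E Theoretical Analysis of the Euclidean Geometry

*Proof of Theorem 3.4.* After rescaling, $\mathcal P$ is the unit ball, $\Delta,L,\sigma\le1$ and $\epsilon\le1/2$.

**The method.** It runs in epochs, each with a level $\mu$, starting from $\mu=1$. An epoch uses $\gamma=\epsilon\mu/2304$ and $q=\lceil C\log(1/\epsilon)\rceil$ buffers. Each buffer starts as an average of $\lceil1/\gamma\rceil$ fresh gradients at the current point $w$.

At each step, select a buffer $g$ within $8\sqrt\gamma$ of more than half of the buffers, or any buffer if none qualifies. Then proceed as follows.

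1. If $\|g\|<\mu$, end the epoch. Return $w$ if $\mu\le\epsilon/4$, and otherwise halve $\mu$.
2. Otherwise put $s=-g/\|g\|$ and $\hat G=\langle g,w-s\rangle$. Return $w$ if $\hat G\le\epsilon/2$.
3. Otherwise set $w\gets(1-\gamma)w+\gamma s$. Update each buffer by $m\gets(1-\gamma)m+\gamma\nabla f(s;\xi)$ with its own fresh sample.

After $\lceil2\cdot10^5/\epsilon^2\rceil$ steps, the epoch is *full*: it ends and $\mu$ doubles. Stop if $\mu$ exceeds $1$ or the number of epochs exceeds $2\log_2(8/\epsilon)+2$. Since $\mu>\epsilon/8$ throughout, the total cost is $O(\epsilon^{-2}\log^2(1/\epsilon))$.

**Accuracy.** Condition on the start of an epoch and fix a step, continuing the updates with arbitrary feasible $s$ if the epoch ends earlier. Since $\nabla F$ is affine, each buffer's error is a sum of gradient noises with deterministic coefficients. Their squares sum to at most $\gamma$, because $(1-\gamma)^2\gamma+\gamma^2\le\gamma$.

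Reveal the samples one at a time, and assign to each buffer the factor
$$1+\gamma^{-1}\big(\|\text{revealed part of its error}\|^2+\text{sum of its unrevealed squared coefficients}\big).$$
Each sample changes only one factor and does not increase its conditional mean. The final product therefore has expectation at most $2^q$. If half of the errors have squared norm at least $15\gamma$, the product is at least $4^q$. This has probability at most $2^{-q}$.

Outside that event, more than half of the buffers are within $4\sqrt\gamma$ of $\nabla F(w)$, so the selected one is within $12\sqrt\gamma$. By a union bound, with probability at least $2/3$, the error $e=\nabla F(w)-g$ satisfies $\|e\|^2\le\epsilon\mu/16$ at every step. Assume this from now on.

**Correctness.** In case 1, $\|\nabla F(w)\|\le2\mu$. A point returned there has $G(w)\le4\mu\le\epsilon$.

In the other cases, $\|w-s\|^2\le2-2\langle w,s\rangle\le2\hat G/\mu$. Hence
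$$|\langle e,w-s\rangle|\le\sqrt{\epsilon\hat G/8}\le\hat G/2+\epsilon/16.$$
A point returned in case 2 therefore satisfies
$$G(w)=\langle g+e,w\rangle+\|g+e\|\le\hat G+\langle e,w-s\rangle+\frac{\|e\|^2}{2\|g\|}\le\epsilon .$$
In case 3, $F$ decreases by at least $3\gamma\epsilon/16-2\gamma^2\ge\gamma\epsilon/8$. Thus $F$ never increases, and a full epoch decreases it by at least $10\mu$.

**Termination.** An epoch of level $1$ cannot be full, since $\Delta\le1$. In particular the first epoch is not full, and $\mu$ never exceeds $1$.

Suppose a halving epoch follows a full one, and take the first such epoch. Let $\mu$ be its level and $w$ its endpoint. Let $u$ be the endpoint of the previous halving epoch, whose level is at most $\mu$. Both points have gradient norm at most $2\mu$. Since $F$ is quadratic,
$$F(u)-F(w)=\tfrac12\langle\nabla F(u)+\nabla F(w),u-w\rangle\le4\mu .$$
But the full epoch of level $\mu/2$ between them decreased $F$ by at least $5\mu$, a contradiction.

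The levels therefore first decrease and then increase, within $(\epsilon/8,1]$. The method returns a point before reaching its epoch limit. ∎

## F Limitations

The characterization covers $\rho D^3\le\epsilon/15$. It makes no optimality claim for fixed $\rho>0$ as $\epsilon\to0$.

The $\epsilon^{-3}$ terms of Theorems 3.1 and 3.2 match up to a constant when $\Delta\le LD^2/\log(LD^2/\epsilon)$, and up to a logarithm when $\Delta\le LD^2$. We do not show that the coefficient $\Delta LD^2$ of $\epsilon^{-2}$ is necessary.

The lower bound is a worst-case statement, and its constant is very small. In part (a) the dimension is finite but not explicit, while the polynomial dimension of part (b) comes without Assumption 3. The model allows two evaluations of a sample within a round but no reuse in later rounds.
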